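# Finite Systems of Liapunov Functions for Strongly Convergent Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

This paper asks how much of the rate of convergence of successive approximations can be established with a given number of Liapunov functions. The model is the total return model of Van Hee, Hordijk and Van der Wal [8], which we describe first.

The state space $E$ is countable and the action space is arbitrary. A decision rule selects an action in each state. It determines a substochastic matrix $P$ and a real reward function $r_P$; missing probability means that the process stops. We let $P$ stand for the rule itself and write $\mathcal P$ for the set of all rules. A Markov strategy is a sequence $R=(P_0,P_1,\dots)$ of rules.

A *weight* is a nondecreasing sequence of numbers $a_n\ge1$ tending to infinity. Put

$$z_a:=\sup_R\sum_{n=0}^\infty a_nP_0\cdots P_{n-1}|r_{P_n}|,\tag{1.1}$$

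and let $z$ be the same expression with all $a_n$ replaced by 1. The model is *convergent* if $z<\infty$, and *strongly convergent with weight $a$* if $z_a<\infty$. In a convergent model, $v$ denotes the supremum of the expected total return and $v_n$ the supremum of the expected return over the first $n$ periods. Thus $v_n$ is the $n$-th successive approximation starting from 0. With $\tilde Uu:=\sup_PPu$ we have

$$|v-v_n|\le\tilde U^nz.\tag{1.2}$$

Iteration also shows that

$$u\ge0\ \text{ and }\ u\ge|r_P|+Pu\ \text{ for all }P\quad\text{imply}\quad u\ge z.\tag{1.3}$$

Following Hordijk [10], the authors of [8] study the inequalities

$$\ell_1\ge|r_P|+P\ell_1,\qquad \ell_k\ge\ell_{k-1}+P\ell_k\quad(k=2,\dots,N).\tag{1.4}$$

They show that a finite nonnegative solution gives $v-v_n=O(n^{1-N})$. They also show that a solution exists if $z_a<\infty$ for $a_n=(n+1)^{N-1+\varepsilon}$. So for polynomial weights, finitely many functions recover the rate almost completely. For $a_n=\lambda^n$ the single inequality $\ell\ge|r_P|+\lambda P\ell$ recovers it completely; this is the contracting case (cf. [9]).

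For a weight in between, such as $\exp\sqrt n$, other inequalities are needed. We want to know what the best ones can achieve.

**Definition 1.1.** A *Liapunov system of size $N$* is a map
$$\Phi:[0,\infty)\times[0,\infty)^N\times[0,\infty)^N\to[0,\infty]^N$$
which is nondecreasing in all its arguments and satisfies $\Phi(c\rho,cx,cy)=c\,\Phi(\rho,x,y)$ for $c>0$. A *solution* in a given model is a function $\ell=(\ell_1,\dots,\ell_N):E\to[0,\infty)^N$ with

$$P\ell<\infty\quad\text{and}\quad\ell\ge\Phi(|r_P|,\ell,P\ell)\qquad\text{for all }P\in\mathcal P.\tag{1.5}$$

Let $a$ and $b$ be weights. The system *covers* $a$ if it has a solution in every model with $z_a<\infty$. It *guarantees* $b$ if, in every convergent model in which it has a solution,
$$\sup_n b_n|v(i)-v_n(i)|<\infty\qquad\text{for all }i\in E.$$

Homogeneity says that the inequalities do not depend on the unit in which rewards are measured. No continuity or concavity is required. The definition includes (1.4) and the contraction inequality. It also includes the homogeneous form of the drift condition of Douc, Fort, Moulines and Soulier [5],

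$$\ell_1\ge|r_P|+P\ell_1,\qquad\ell_2\ge\ell_1\phi(\ell_2/\ell_1)+P\ell_2,\tag{1.6}$$

where $\phi$ is positive, concave and nondecreasing on $[0,\infty)$ and the expression is extended continuously to $\ell_1=0$.

Let $\mathcal L$ be the class of continuous, concave, nondecreasing and unbounded functions $\Lambda$ on $[0,\infty)$ with $\Lambda(0)=0$ and $\Lambda(x)/x\to0$ as $x\to\infty$. For $\Lambda\in\mathcal L$ define

$$\gamma_N(\Lambda):=\sup\{\gamma>0:\text{ some system of size $N$ covers }e^{\Lambda(n)}\text{ and guarantees }e^{\gamma\Lambda(n)}\},$$

with $\sup\emptyset=0$. This is the fraction of the exponent that $N$ functions can recover.

Our main result (theorem 5.3) is that for $\Lambda(x)=\mu x^\kappa$, with $\mu>0$ and $0<\kappa<1$,

$$\gamma_N=1-\frac{\pi^2\kappa(1-\kappa)}{2N}+o\Big(\frac1N\Big)\qquad(N\to\infty).\tag{1.7}$$

Moreover $\gamma_1=0$, $\gamma_2=\kappa^\kappa(1-\kappa)^{1-\kappa}$, and $\gamma_N<1$ for every $N$. For fixed $N\ge3$ we obtain bounds but not the exact value.

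Section 2 gives, for arbitrary $a$, $b$ and $N$, a necessary and sufficient condition for the existence of a system of size $N$ which covers $a$ and guarantees $b$. In section 3 we construct systems and find $\gamma_N(\Lambda)\ge1-\pi/(2\sqrt N)$ for all $\Lambda\in\mathcal L$. Section 4 contains the inequality on which the upper bounds rest, and (1.7) is proved in section 5. An example in section 6 shows that the order $N^{-1/2}$ cannot be improved for the class $\mathcal L$ as a whole. Section 7 relates the results to drift conditions for Markov chains.

Inequalities, infima and suprema of functions and vectors are taken pointwise and coordinatewise. We write $x^+:=\max(x,0)$.

## 2. Liapunov Systems and Kernels

In this section we reduce the problem to one about numerical sequences.

Let $a$ and $b$ be weights. A *kernel of size $N$ for $(a,b)$* is a function

$$K(t,s)=\max_{1\le k\le N}g_k(t)f_k(s),\qquad t,s=0,1,\dots,\tag{2.1}$$

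where $g_k>0$ and $f_k\ge0$ are nondecreasing sequences, such that for some $c>0$ and all $t,s$

$$K(t,0)\le a_t,\tag{2.2}$$
$$K(t,s+1)\le K(t+1,s),\tag{2.3}$$
$$K(0,s)\ge c\,b_s.\tag{2.4}$$

One may think of $t$ as the time already elapsed and of $s$ as the time until a reward is earned. Note that $K>0$. Write $f(n)=(f_1(n),\dots,f_N(n))$ and

$$\psi_n(x):=\min\{x_k/f_k(n):f_k(n)>0\},\qquad x\in[0,\infty)^N.$$

**Lemma 2.1.** Let $K$ be a kernel of size $N$ for $(a,b)$. Then

$$\psi_0(\ell)\ge|r_P|+\psi_0(P\ell),\qquad\psi_{n+1}(\ell)\ge\psi_n(P\ell)\quad(n\ge0)\tag{2.5}$$

is a Liapunov system of size $N$ which covers $a$ and guarantees $b$. Every model with a solution $\ell$ is convergent and satisfies $|v-v_n|\le\psi_n(\ell)$.

**Proof.** The inequality $\psi_n(x)\ge\lambda$ is equivalent to $x\ge\lambda f(n)$. Hence (2.5) has the form (1.5), with $\Phi(\rho,x,y)$ the supremum of the vectors
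$$(\rho+\psi_0(y))f(0),\qquad \psi_n(y)f(n+1)\quad(n\ge0).$$
This map is nondecreasing and homogeneous.

Let $\ell$ be a solution. Since $\psi_n$ is a minimum of linear functions, $\psi_n(P\ell)\ge P\psi_n(\ell)$. By (1.3) we get $\psi_0(\ell)\ge z$, and by induction $\psi_n(\ell)\ge\tilde U^nz$. Therefore

$$|v-v_n|\le\psi_n(\ell)\le\frac{\max_kg_k(0)\ell_k}{K(0,n)},$$

and by (2.4) the system guarantees $b$.

Now suppose $z_a<\infty$. Let $M_t$ be the function (1.1) for the weight $(a_t,a_{t+1},\dots)$; it may take the value $\infty$ if $t\geq1$. The optimality equation of positive dynamic programming, with time added to the state, gives

$$M_t\ge a_t|r_P|+PM_{t+1}.\tag{2.6}$$

Define

$$\ell_k:=\inf_t M_t/g_k(t).\tag{2.7}$$

Both $\ell$ and $P\ell$ are finite, since $PM_1\le M_0=z_a$. Moreover $\psi_n(\ell)=\inf_tM_t/K(t,n)$.

For every $t$ we have $P\ell_k\le PM_{t+1}/g_k(t+1)$. So by (2.6) and (2.3),

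$$\psi_n(P\ell)\le\frac{PM_{t+1}}{K(t+1,n)}\le\frac{M_t}{K(t,n+1)}.$$

In the same way, using (2.2) and $K(t,0)\le K(t+1,0)$,

$$|r_P|+\psi_0(P\ell)\le\frac{a_t|r_P|+PM_{t+1}}{K(t,0)}\le\frac{M_t}{K(t,0)}.$$

Taking infima over $t$ yields (2.5). □

For the converse we test a given system on two models. The first is a variant of counterexample 3.2 of [8].

**Lemma 2.2.** If a system of size $N$ covers $a$ and guarantees $b$, then there is a kernel of size $N$ for $(a,b)$.

**Proof.** Consider the model with states $0,1,\dots$ and two actions. In state $t$ one may move to $t+1$ without reward, or stop with reward $1/a_t$. Here $z_a\le1$, so there is a solution $L$:

$$L(t)\ge\Phi(1/a_t,L(t),0),\qquad L(t)\ge\Phi(0,L(t),L(t+1)).\tag{2.8}$$

By the monotonicity of $\Phi$ and $a$, the function $t\mapsto\min_{u\le t}L(u)$ also satisfies (2.8). We may therefore assume that $L$ is nonincreasing.

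Put $f(0):=\inf_ta_tL(t)$. Given $f(s)$, let $K(t,s)$ be the least $\lambda\ge0$ with $f(s)\le\lambda L(t)$, and put

$$f(s+1):=\inf_tK(t+1,s)L(t).$$

If $L_k$ vanishes somewhere, then $f_k$ vanishes identically, and we put $g_k:=1$. Otherwise we put $g_k:=1/L_k$. By induction on $s$, the numbers $K(t,s)$ are finite and have the form (2.1). Properties (2.2) and (2.3) hold by construction. The $g_k$ are nondecreasing, and so is $f$, because
$$K(t+1,s)L(t)\ge K(t+1,s)L(t+1)\ge f(s).$$

It remains to prove (2.4). For $\lambda>K(t+1,s)$, homogeneity and monotonicity give

$$\lambda L(t)\ge\Phi(0,\lambda L(t),\lambda L(t+1))\ge\Phi(0,f(s+1),f(s)).$$

Likewise $a_tL(t)\ge\Phi(1,f(0),0)$. Taking infima, we find

$$f(0)\ge\Phi(1,f(0),0),\qquad f(s+1)\ge\Phi(0,f(s+1),f(s)).\tag{2.9}$$

Let $F(s):=\max(1,K(1,s))$ and suppose that $\inf_sF(s)/b_s=0$. Choose $s_1<s_2<\cdots$ with $F(s_j)\le4^{-j}b_{s_j}$. Consider the following model with a single action and states $*,0,1,\dots$.

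- From $*$ the process moves to $s_j$ with probability $2^{-j}/F(s_j)$.
- From $s+1$ it moves to $s$.
- In state 0 it earns 1 and stops. All other rewards are zero.

Put $\ell(s):=f(s)$ and $\ell(*):=L(0)$. Then $P\ell(*)\le L(1)$, so $\ell$ is a solution by (2.8) and (2.9). The model is convergent, but

$$b_{s_j}\big(v(*)-v_{s_j}(*)\big)\ge b_{s_j}2^{-j}/F(s_j)\ge2^j.$$

This contradicts the assumption that the system guarantees $b$. Hence $\inf_sF(s)/b_s>0$.

As $b$ is unbounded, $K$ is not identically zero. By (2.3) this implies $f(0)\ne0$, so $K(1,s)\ge K(1,0)>0$. Thus $\inf_sK(1,s)/b_s>0$. Finally, $K(0,s)\ge K(1,s)\min_k g_k(0)/g_k(1)$, which gives (2.4). □

The two lemmas together give the following criterion.

**Theorem 2.3.** Let $a$ and $b$ be weights. A Liapunov system of size $N$ which covers $a$ and guarantees $b$ exists if and only if there is a kernel of size $N$ for $(a,b)$. In that case the system can be taken of the form (2.5).

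Since $K(0,n)\le K(n,0)\le a_n$, we always have $\gamma_N(\Lambda)\le1$. Raising a kernel to a positive power shows that $\gamma_N(\mu\Lambda)=\gamma_N(\Lambda)$ for $\mu>0$.

## 3. Liapunov Systems and Strong Convergence

We now construct kernels. Fix $N\ge2$ and numbers

$$1=x_1>x_2>\dots>x_N>x_{N+1}=0.$$

Let $\xi_1:=x_2$, and let $\xi_2,\dots,\xi_N$ be independent random variables with

$$\xi_k=\begin{cases}x_{k+1}/x_k&\text{with probability }x_k,\\ (1-x_{k+1})/(1-x_k)&\text{with probability }1-x_k.\end{cases}$$

Put $Z:=\xi_1\cdots\xi_N$. Then $\mathbb EZ\le1$, and for $0<\kappa<1$

$$\mathbb EZ^\kappa=\prod_{k=1}^N\Big(x_k^{1-\kappa}x_{k+1}^\kappa+(1-x_k)^{1-\kappa}(1-x_{k+1})^\kappa\Big).\tag{3.1}$$

**Theorem 3.1.** For each $\Lambda\in\mathcal L$ there is a system of size $N$ which covers $a_n=\exp\Lambda(n)$ and guarantees $b_n=\exp\mathbb E\Lambda(nZ)$.

**Proof.** Define concave nondecreasing functions by $\Lambda_1:=\Lambda$ and $\Lambda_{k+1}(x):=\mathbb E\Lambda_k(x\xi_k)$. Then $\Lambda_{N+1}(n)=\log b_n$. Put

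$$\log g_k(t):=x_k\Lambda_k\Big(\frac t{x_k}\Big),\qquad\log f_k(s):=(1-x_k)\Lambda_k\Big(\frac s{1-x_k}\Big),$$

where $f_1:=1$. These formulas make sense for real $t,s\ge0$. Let $K$ be given by (2.1).

Fix $n\ge 0$ and let
$$\varphi_k(x):=\log g_k(xn)+\log f_k((1-x)n),\qquad0\le x\le1.$$
The function $\varphi_k$ is concave and has its maximum $\Lambda_k(n)$ at $x_k$. Hence it is nondecreasing on $[0,x_k]$. Furthermore $\varphi_k(x_{k+1})=\Lambda_{k+1}(n)$, so $\Lambda_k(n)$ is nonincreasing in $k$.

We claim that $\max_k\varphi_k$ is nondecreasing on $[0,1]$. Let $x<x'$ and fix $k$. If $x'\le x_k$, then $\varphi_k(x)\le\varphi_k(x')$. Otherwise there is a $j<k$ with $x_{j+1}\le x'\le x_j$, and

$$\varphi_k(x)\le\Lambda_k(n)\le\Lambda_{j+1}(n)=\varphi_j(x_{j+1})\le\varphi_j(x').$$

This proves the claim. Applied with $n=t+s+1$, it gives (2.3). Finally, $\log K(n,0)\le\Lambda_1(n)$ and $\log K(0,n)\ge\varphi_N(0)=\Lambda_{N+1}(n)$. So $K$ is a kernel for $(a,b)$, and lemma 2.1 applies. □

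We shall mostly use the choice

$$x_k=\cos^2\frac{(k-1)\pi}{2N}.\tag{3.2}$$

**Corollary 3.2.** For all $\Lambda\in\mathcal L$ and all $N$,
$$\gamma_N(\Lambda)\ge1-\frac{\pi}{2\sqrt N}.$$

**Proof.** We may assume $N\ge2$. Let $\gamma:=\mathbb E\min(Z,1)$. Since $\Lambda(nZ)\ge\min(Z,1)\Lambda(n)$, theorem 3.1 gives $\gamma_N(\Lambda)\ge\gamma$. By the Cauchy–Schwarz inequality, used as in Le Cam's comparison of the Hellinger and variation distances,

$$(\mathbb E\sqrt Z)^2\le\mathbb E\min(Z,1)\;\mathbb E\max(Z,1)\le\gamma(2-\gamma).$$

For the choice (3.2), formula (3.1) gives $\mathbb E\sqrt Z=\cos^N(\pi/2N)$. Hence

$$(1-\gamma)^2\le1-\cos^{2N}\frac\pi{2N}\le N\sin^2\frac\pi{2N}\le\frac{\pi^2}{4N}.\qquad□$$

**Remark 3.3.** For $a_n=(n+1)^m$ with $m>0$, take $N=2$ and $x_2=\varepsilon$. Theorem 3.1 then guarantees $(n+1)^{m(1-\varepsilon)}$. So two functions suffice for nearly the full polynomial rate, however large $m$ is.

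For $a_n=\exp\sqrt n$, the choice (3.2) gives the system (2.5) with

$$f_k(n)=\exp\Big(\sqrt n\,\cos^{k-1}\frac\pi{2N}\,\sin\frac{(k-1)\pi}{2N}\Big).$$

Its solutions satisfy $|v-v_n|\le\ell_N\exp\big(-\sqrt n\cos^N(\pi/2N)\big)$.

## 4. An Inequality for Arbitrary Kernels

The kernels of section 3 are very regular. In an arbitrary kernel the sequences need not be logarithmically concave, and the $N$ terms may exchange their roles infinitely often. We deal with this by passing to conjugate functions. First we need a fact about convex functions.

**Lemma 4.1.** Let $u$, $w$ and $F$ be continuous convex functions on a compact interval, with $u+w\le F$. Then there are continuous convex functions $\hat u\ge u$ and $\hat w\ge w$ with $\hat u+\hat w=F$.

**Proof.** Let $\hat u$ be the greatest convex minorant of $F-w$, and put $\hat w:=F-\hat u$. Both are continuous, $\hat u\ge u$ and $\hat w\ge w$.

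Consider an interior point $h$. If $\hat w(h)=w(h)$, a supporting line of $w$ at $h$ supports $\hat w$. If $\hat w(h)>w(h)$, then $\hat u$ is affine near $h$, so $\hat w$ is convex near $h$. Thus $\hat w$ has a local supporting line at every interior point.

This implies convexity. Indeed, if $\hat w$ exceeded one of its chords, there could be no local supporting line at the last point where the excess is maximal. □

For $\Lambda\in\mathcal L$ and $h>0$ put

$$H(h):=\max_{x\ge0}\,(\Lambda(x)-hx),$$

and let $\nu(h)$ be the largest maximizer. Then $\nu$ is nonincreasing, and $H'=-\nu$ outside a countable set. The corresponding maximum for $\gamma\Lambda$ is $H_\gamma(h):=\gamma H(h/\gamma)$, attained at $\nu(h/\gamma)$.

**Lemma 4.2.** Let $\Lambda\in\mathcal L$ and $0<\gamma\le1$, and suppose that there is a kernel of size $N$ for $(e^\Lambda,e^{\gamma\Lambda})$. Then there are constants $C$ and $h_1>0$ with the following property.

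Whenever $0<\alpha<\beta\le h_1$, there are nonincreasing real functions $t_k,s_k$ $(k=1,\dots,N+1)$ on $(\alpha,\beta)$, with

$$t_1=\nu,\quad s_1=0,\qquad t_{N+1}=0,\quad s_{N+1}(h)=\nu(h/\gamma),$$

such that (i) and (ii) hold for almost all $h\in(\alpha,\beta)$.

(i) For each $k$, the number $x=t_k(h)+s_k(h)$ is nonnegative and satisfies
$$\Lambda(x)-hx\ge H_\gamma(h)-C.$$

(ii) There is a path of distinct indices $k_0=N+1,k_1,\dots,k_J=1$, depending on $h$, with $t_{k_j}(h)\ge0$ and $s_{k_j}(h)\ge0$ for all $j$, and

$$\sum_{j=1}^J\Big[\int_h^\beta\big(t_{k_j}(y)-t_{k_{j-1}}(h)\big)^+dy+\int_\alpha^h\big(s_{k_{j-1}}(h)-s_{k_j}(y)\big)^+dy\Big]\le H(h)-H_\gamma(h)+C.\tag{4.1}$$

**Proof.** *Step 1: peaks.* Discard the indices with $f_k\equiv0$, and choose $n_0$ such that $f_k(n_0)>0$ for the others. Put

$$G_k(t):=\log g_k(t),\qquad W_k(s):=\log f_k(s+n_0),\qquad m(t,s):=\max_k\,(G_k(t)+W_k(s)).$$

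By (2.2)–(2.4) and the subadditivity of $\Lambda$, there is a $C_0\ge0$ with

$$m(t,s+1)\le m(t+1,s),\qquad m(t,s)\le\Lambda(t+s)+C_0,\qquad m(0,s)\ge\gamma\Lambda(s)-C_0.\tag{4.2}$$

Hence the maxima

$$G_k^*(h):=\max_t\,(G_k(t)-ht),\qquad W_k^*(h):=\max_s\,(W_k(s)-hs)$$

over the nonnegative integers exist for $h>0$. They are convex functions of $h$. Outside a countable set of $h$, which we ignore, the maximizers $\bar t_k(h)$ and $\bar s_k(h)$ are unique and equal minus the derivatives.

We call $(\bar t_k(h),\bar s_k(h))$ the *peak* of $k$. It is the only point at which

$$m_k^h(t,s):=G_k(t)+W_k(s)-h(t+s)$$

attains its maximum $Q_k(h):=G_k^*(h)+W_k^*(h)$.

Call $k$ *flat* if $W_k$ is constant. Choose $h_1\le1$ so small that $\bar s_k(h)\ge1$ for all $h\le h_1$ and all $k$ which are not flat.

*Step 2: the path.* Fix $h\le h_1$ and let $p_0:=(0,\lceil\nu(h/\gamma)\rceil)$. By (4.2),

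$$\max_km_k^h(p_0)\ge H_\gamma(h)-C_0-1=:Q(h).$$

Given $p_{j-1}$, let $k_j$ maximize $m_k^h(p_{j-1})$. Stop if $k_j$ is flat. Otherwise let $p_j$ be the peak of $k_j$ shifted by $(1,-1)$. By the first inequality of (4.2),

$$m_{k_1}^h(p_0)\ge Q(h),\qquad m^h_{k_{j+1}}(p_j)\ge Q_{k_j}(h).\tag{4.3}$$

So $Q_{k_{j+1}}(h)\ge Q_{k_j}(h)$, and equality forces $p_j$ to be the peak of $k_{j+1}$. Thus the pairs $(Q_{k_j}(h),\bar t_{k_j}(h))$ increase strictly in lexicographic order. The indices are therefore distinct, and the construction stops at a flat index $k_J$ with $J\le N$.

In particular a flat index exists. So we may number the indices which are not flat by elements of $\{2,\dots,N\}$.

*Step 3: the functions $t_k$ and $s_k$.* If $k$ is not flat, lemma 4.1 gives convex functions $u_k\ge G_k^*$ and $w_k\ge W_k^*$ on $[\alpha,\beta]$ with
$$u_k+w_k=\max(Q_k,Q).$$
Let $t_k$ and $s_k$ be minus their right derivatives. For the remaining $k\le N$ put $t_k:=\nu$ and $s_k:=0$. For these indices, and for $k=N+1$, assertion (i) is clear.

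Let $k$ be an index which is not flat, and let $h$ be a point at which all these convex functions are differentiable. If $Q_k(h)<Q(h)$, then $t_k(h)+s_k(h)=\nu(h/\gamma)$, and (i) holds. If $Q_k(h)\ge Q(h)$, then

$$u_k(h)=G_k^*(h),\qquad w_k(h)=W_k^*(h).\tag{4.4}$$

The derivatives then agree as well, so $(t_k(h),s_k(h))$ is the peak of $k$. By (4.2),
$$\Lambda(x)-hx\ge Q_k(h)-C_0\ge H_\gamma(h)-2C_0-1.$$
This proves (i).

*Step 4: summation along the path.* Put

$$D_k(t,s):=\int_h^\beta(t_k(y)-t)^+dy+\int_\alpha^h(s-s_k(y))^+dy.$$

Let $k=k_j$ with $1\le j<J$. By (4.3), equation (4.4) holds for this index. For $h\le h'\le\beta$ we therefore have

$$G_k(t)-ht\le u_k(h')+(h'-h)t=G_k^*(h)-\int_h^{h'}(t_k(y)-t)\,dy.$$

Since $t_k$ is nonincreasing, the best choice of $h'$ turns the last integral into the first term of $D_k$. The same argument for $W_k$, with $\alpha\le h'\le h$, gives the second term. Hence

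$$m_k^h(t,s)\le Q_k(h)-D_k(t,s).$$

For the flat index $k_J$, inequality (4.2) and the same argument applied to $\Lambda$ give

$$m^h_{k_J}(t,s)\le\Lambda(t)+C_0-ht-hs\le H(h)+C_0-D_1(t,s).$$

Rename the last index of the path 1, and add these inequalities with the help of (4.3). We obtain

$$\sum_{j=1}^JD_{k_j}(p_{j-1})\le H(h)+C_0-Q(h).$$

Each coordinate of $p_j$ differs by at most 1 from the corresponding coordinate of $(t_{k_j}(h),s_{k_j}(h))$. Such a change alters any $D_k$ by at most $\beta-\alpha\le1$. So (4.1) holds with $C=2C_0+1+N$. □

## 5. Stretched Exponential Weights

In this section $\Lambda(x)=x^\kappa$ with $0<\kappa<1$. Put $q:=1/(1-\kappa)$ and $\eta:=\gamma^q$. Then

$$\nu(h)=(\kappa/h)^q,\quad h\nu=\kappa\nu^\kappa,\quad H=(1-\kappa)\nu^\kappa,\quad\nu(h/\gamma)=\eta\nu(h),\quad H_\gamma=\eta H.$$

For $x,y\ge0$ let

$$d(x,y):=(1-\kappa)x+\kappa y-x^{1-\kappa}y^\kappa.$$

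**Lemma 5.1.** For $x\ne y$, the ratio $d(x,y)/(\sqrt x-\sqrt y)^2$ lies between $\min(\kappa,1-\kappa)$ and 1. It tends to $2\kappa(1-\kappa)$ as $x/y\to1$.

**Proof.** The lower bound is known [12]. For $\kappa\le\frac12$ it is the weighted arithmetic–geometric mean inequality
$$(1-2\kappa)x+2\kappa\sqrt{xy}\ge x^{1-\kappa}y^\kappa,$$
and the other case is symmetric. The upper bound follows from $d(x,y)+d(y,x)\le x+y-2\sqrt{xy}$. The limit follows from homogeneity and
$$d(1,(1+\varepsilon)^2)=2\kappa(1-\kappa)\varepsilon^2+O(\varepsilon^3).\qquad□$$

The function $\chi(u):=(u^\kappa-\kappa u)/(1-\kappa)$ increases from 0 to 1 on $[0,1]$, and $\chi(u)\ge u$ there. Let $\zeta\in[0,1]$ solve $\chi(\zeta)=\eta$. Then $\zeta\le\eta$, and $\zeta\to1$ as $\gamma\to1$.

The next lemma removes the dependence of the path on $h$ by sorting, and then averages over all scales.

**Lemma 5.2.** Suppose that there is a kernel of size $N$ for $(e^\Lambda,e^{\gamma\Lambda})$, where $0<\gamma\le 1$. Then there are numbers

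$$1=X_1\ge\dots\ge X_{N+1}=0,\qquad0=Y_1\le\dots\le Y_{N+1}=\eta$$

such that $X_i+Y_i\ge\zeta$ for all $i$ and

$$\sum_{i=1}^N\big[d(X_i,X_{i+1})+d(Y_i,Y_{i+1})\big]\le(1-\kappa)(1-\eta)\le1-\gamma.\tag{5.1}$$

**Proof.** Apply lemma 4.2 with $\beta=h_1$. By (i),
$$\chi\big((t_k+s_k)/\nu\big)\ge\eta-C/H.$$
So for each $\zeta'<\zeta$,

$$t_k(h)+s_k(h)\ge\zeta'\nu(h)\qquad(k=1,\dots,N+1)\tag{5.2}$$

for almost all $h$ below a threshold which does not depend on $\alpha$.

*Truncation.* Replace $t_k$ by $\min(t_k^+,\nu)$ and $s_k$ by $\min(s_k^+,\eta\nu)$. The functions remain nonincreasing, and (5.2) remains true because $\zeta'<\eta\le1$.

No integrand in (4.1) increases. Taking positive parts does no harm, because the values at $h$ along the path are nonnegative. If $t_{k_{j-1}}(h)$ is lowered to $\nu(h)$, the first integrand becomes zero. If $s_{k_j}(y)$ is lowered to $\eta\nu(y)$, the second integrand becomes zero. The other changes can only decrease the integrands.

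*Sorting.* At each point, let $T_1\ge\dots\ge T_{N+1}$ be the values of the $t_k$ in decreasing order. Let $S_1\le\dots\le S_{N+1}$ be the values of the $s_k$ in increasing order. All these functions are nonincreasing in $h$. Whenever (5.2) holds, at least $i$ indices satisfy $t_k\ge\zeta'\nu-S_i$, so that

$$T_i+S_i\ge\zeta'\nu.\tag{5.3}$$

We claim that for $y>h$

$$\sum_{i=1}^N\big(T_i(y)-T_{i+1}(h)\big)^+\le\sum_{j=1}^J\big(t_{k_j}(y)-t_{k_{j-1}}(h)\big)^+.\tag{5.4}$$

The left side is the total length of the disjoint, possibly empty, intervals $(T_{i+1}(h),T_i(y))$. Let $x$ belong to the $i$-th of them. At most $i$ indices have $t_k(h)\ge x$, and at least $i$ have $t_k(y)>x$. Since $t_k(y)\le t_k(h)$, these two sets of indices coincide.

Along the path, $t_{k_j}(h)$ goes from 0 to $\nu(h)$. So for some $j$ we have $t_{k_{j-1}}(h)<x\le t_{k_j}(h)$, and then $x\in(t_{k_{j-1}}(h),t_{k_j}(y))$. This proves (5.4).

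Similarly, let $y<h$ and $S_i(y)<x<S_{i+1}(h)$. Then every index with $s_k(h)\le x$ has $s_k(y)<x$, and $s_{k_j}(h)$ goes from $\eta\nu(h)$ to 0 along the path. This gives the analogue of (5.4) for the second integrand. Thus (4.1) implies

$$\sum_{i=1}^N\Big[\int_h^\beta\big(T_i(y)-T_{i+1}(h)\big)^+dy+\int_\alpha^h\big(S_{i+1}(h)-S_i(y)\big)^+dy\Big]\le(1-\eta)H(h)+C.\tag{5.5}$$

*Averaging.* By the *mean* of a function we understand its integral over $(\alpha,\beta)$ with respect to $dh/(h\log(\beta/\alpha))$. The functions $T_i/\nu$ and $S_i/\nu$ take values in $[0,1]$. Let $\alpha\to0$ along a sequence for which their means converge, to $X_i$ and $Y_i$ say. These limits are ordered as stated, and (5.3) gives $X_i+Y_i\ge\zeta$.

Fix $\rho_i\ge1$ and $0<\sigma_i\le1$. In (5.5), restrict the integrals to $[h,\rho_ih]$ and $[\sigma_ih,h]$ and omit the positive parts. This is allowed outside a set of $h$ whose share in the mean tends to zero. Substitute $y=uh$, divide by $h\nu(h)$, use $\nu(uh)=u^{-q}\nu(h)$, and take means. A bounded dilation changes the mean of a bounded function by $o(1)$, and $h\nu(h)\to\infty$ as $h\to0$. In the limit,

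$$\sum_{i=1}^N\Big[\int_1^{\rho_i}(u^{-q}X_i-X_{i+1})\,du+\int_{\sigma_i}^1(Y_{i+1}-u^{-q}Y_i)\,du\Big]\le\frac{1-\kappa}\kappa(1-\eta).$$

The suprema of the two integrals are $d(X_i,X_{i+1})/\kappa$ and $d(Y_i,Y_{i+1})/\kappa$. They are obtained for $\rho_i^q=X_i/X_{i+1}$ and $\sigma_i^q=Y_i/Y_{i+1}$, or in the limit if $X_{i+1}=0$ or $Y_i=0$. This proves the first inequality of (5.1). The second is $1-\gamma^q\le q(1-\gamma)$. □

**Theorem 5.3.** Let $\Lambda(x)=\mu x^\kappa$ with $\mu>0$ and $0<\kappa<1$, and write $\gamma_N=\gamma_N(\Lambda)$. Then

(i) $\displaystyle\lim_{N\to\infty}N(1-\gamma_N)=\tfrac12\pi^2\kappa(1-\kappa)$;

(ii) $\displaystyle1-\frac{\pi^2}{4N}\le\gamma_N\le1-\frac{\min(\kappa,1-\kappa)}N$ for all $N$;

(iii) $\gamma_1=0$ and $\gamma_2=\kappa^\kappa(1-\kappa)^{1-\kappa}$.

**Proof.** We may take $\mu=1$.

*Lower bounds for $\gamma_N$ in (i) and (ii).* For $N=1$ there is nothing to prove. For $N\ge2$, theorem 3.1 and (3.1) give

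$$\gamma_N\ge\prod_{k=1}^N(1-e_k)\ge1-\sum_{k=1}^Ne_k,\qquad e_k:=d(x_k,x_{k+1})+d(1-x_k,1-x_{k+1}).$$

With the choice (3.2), the points $(\sqrt{x_k},\sqrt{1-x_k})$ divide a quarter of the unit circle into $N$ equal arcs. By lemma 5.1, $e_k\le(\pi/2N)^2$, which gives the left inequality of (ii).

Fix $\delta>0$. For the arcs at angular distance at least $\delta$ from both axes, the same lemma gives
$$e_k=(2\kappa(1-\kappa)+o(1))(\pi/2N)^2,$$
uniformly in $k$. There are at most $4\delta N/\pi+2$ other arcs. Letting $N\to\infty$ and then $\delta\to0$, we find
$$\limsup_{N\to\infty} N(1-\gamma_N)\le\tfrac12\pi^2\kappa(1-\kappa).$$

*Upper bounds for $\gamma_N$ in (i) and (ii).* Suppose that a system of size $N$ covers $e^\Lambda$ and guarantees $e^{\gamma\Lambda}$. By theorem 2.3, lemma 5.2 applies. Consider the points $\omega_i:=(\sqrt{X_i},\sqrt{Y_i})$ of the plane. By (5.1), lemma 5.1 and the Cauchy–Schwarz inequality,

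$$\frac{1-\gamma}{\min(\kappa,1-\kappa)}\ge\sum_{i=1}^N|\omega_{i+1}-\omega_i|^2\ge\frac{|\omega_{N+1}-\omega_1|^2}N\ge\frac1N.\tag{5.6}$$

This completes the proof of (ii).

Now let $N\to\infty$, and choose such a $\gamma>\gamma_N-N^{-2}$ for each $N$. Then $\gamma\to1$ and $\zeta\to1$. By (5.6), $\max_i|\omega_{i+1}-\omega_i|\to0$.

The polar angles $\theta_i$ of the points $\omega_i$ increase from 0 to $\pi/2$, and $|\omega_i|^2\ge\zeta$. Hence

$$|\omega_{i+1}-\omega_i|\ge2\sqrt\zeta\,\sin\tfrac12(\theta_{i+1}-\theta_i),$$

and in particular $\max_i(\theta_{i+1}-\theta_i)\to0$.

Fix $0<\delta<\pi/4$, and keep in (5.1) only the terms with $\delta\le\theta_i\le\theta_{i+1}\le\pi/2-\delta$. For these terms all coordinates stay away from zero. By lemma 5.1 each of them is, uniformly in $i$, at least
$$(2\kappa(1-\kappa)-o(1))(\theta_{i+1}-\theta_i)^2.$$
Their angular increments add up to $\pi/2-2\delta-o(1)$. The Cauchy–Schwarz inequality now gives

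$$N(1-\gamma)\ge2\kappa(1-\kappa)(\pi/2-2\delta)^2-o(1).$$

Letting $\delta\to0$ completes the proof of (i).

*Part (iii).* For $N=1$, inequality (5.1) reads $1-\kappa+\kappa\eta\le(1-\kappa)(1-\eta)$, which is impossible for $\eta>0$. For $N=2$, theorem 3.1 with $x_2=\kappa$ gives $\gamma_2\ge\kappa^\kappa(1-\kappa)^{1-\kappa}$.

For the reverse inequality, take a kernel of size 2 for $(e^\Lambda,e^{\gamma\Lambda})$ and use the notation of the proof of lemma 4.2. One index, say 1, is flat. The other is not, since $m(0,s)\to\infty$. By (4.2), $W_2(s)\ge\gamma s^\kappa-O(1)$.

At the peak of 2 shifted by $(1,-1)$, the term $G_2+W_2$ is smaller than at the peak itself. So by (4.2), the flat term at the shifted point is at least $G_2(\bar t_2)+W_2(\bar s_2)$. For almost all $h\le h_1$ we therefore have

$$G_2^*+h\bar t_2+W_2^*+h\bar s_2\le\bar t_2^{\,\kappa}+O(1),\qquad W_2^*\ge\eta H-O(1).\tag{5.7}$$

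The function $G_2^*/\nu^\kappa$ is bounded on $(0,h_1]$, and

$$h\frac d{dh}\frac{G_2^*}{\nu^\kappa}=\frac\kappa{1-\kappa}\frac{G_2^*}{\nu^\kappa}-\kappa\frac{\bar t_2}\nu.$$

The mean of the left side tends to zero. So along a suitable sequence $\alpha\to0$, the means of $\bar t_2/\nu$ and $G_2^*/\nu^\kappa$ tend to limits $X$ and $(1-\kappa)X$. In the same way, the means of $\bar s_2/\nu$ and $W_2^*/\nu^\kappa$ tend to limits $Y$ and $(1-\kappa)Y$.

Divide (5.7) by $\nu^\kappa$, take means and apply Jensen's inequality. This gives $X+Y\le X^\kappa$ and $Y\ge\eta$. Thus
$$\eta\le\max_{X\ge0}(X^\kappa-X)=(1-\kappa)\kappa^{q\kappa},$$
that is, $\gamma\le\kappa^\kappa(1-\kappa)^{1-\kappa}$. □

**Remark 5.4.** For $\kappa=\frac12$ the left side of (5.1) equals $\frac12\sum_i|\omega_{i+1}-\omega_i|^2$, which is at least $(1+\gamma^2)/2N$. Together with remark 3.3 this gives

$$\cos^N\frac\pi{2N}\le\gamma_N\le\sqrt{\frac{N-1}{N+1}}.$$

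## 6. A Polygonal Weight; an Example with a Loss of Order $N^{-1/2}$

Theorem 5.3 gives a loss of order $1/N$, whereas corollary 3.2 only gives $N^{-1/2}$. The difference is real, and is caused by corners in $\Lambda$.

**Theorem 6.1.** Let $\Lambda$ be the piecewise linear function which interpolates $\sqrt x$ at $0,1,4,4^2,\dots$. Then for all $N$

$$\frac1{24\sqrt N}\le1-\gamma_N(\Lambda)\le\frac\pi{2\sqrt N}.$$

**Proof.** We have $\Lambda\in\mathcal L$, so the right inequality is corollary 3.2.

Suppose that there is a kernel of size $N$ for $(e^\Lambda,e^{\gamma\Lambda})$. For large $n$, apply lemma 4.2 with $\alpha=\frac5{12}2^{-n}$ and $\beta=\frac7{12}2^{-n}$. Measure $h$ in units of $2^{-n}$, the variables $x,t,s$ in units of $4^n$, and the values of $\Lambda$ in units of $2^n$. The constant $C$ then becomes $C2^{-n}$.

In these units $\Lambda(1)=1$, and the slopes of $\Lambda$ to the left and right of 1 are $\frac23$ and $\frac13$. So for $\frac5{12}<h<\frac7{12}$,

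$$\nu(h)=1,\qquad H(h)-H_\gamma(h)\le1-\gamma,\qquad\Lambda(x)-hx\le H(h)-\tfrac1{12}|x-1|.$$

Put $\varepsilon:=1-\gamma+C2^{-n}$. Part (i) of the lemma gives $|t_k+s_k-1|\le12\varepsilon$ almost everywhere. Both $t_k$ and $s_k$ are nonincreasing, so each $t_k$ varies by at most $24\varepsilon$ on the interval.

Let $\delta:=1/(12\sqrt N)$ and $\frac5{12}<h<\frac12$. In (4.1), omit the second integral, restrict the first to $[h,h+\delta]$ and omit the positive parts. Since the path has distinct indices and $\sum_j(t_{k_j}(h)-t_{k_{j-1}}(h))=1$, we obtain

$$\varepsilon\ge\delta-\sum_{k=1}^N\int_0^\delta\big(t_k(h)-t_k(h+u)\big)\,du.$$

For $0\le u\le\delta$ we have
$$\int_{5/12}^{1/2}\big(t_k(h)-t_k(h+u)\big)\,dh\le24\varepsilon u.$$
Averaging over $h$ therefore gives

$$\varepsilon\ge\delta-144N\varepsilon\delta^2=\delta-\varepsilon.$$

Letting $n\to\infty$, we find $1-\gamma\ge\delta/2$. Theorem 2.3 completes the proof. □

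## 7. Drift Conditions for Markov Chains

For Markov chains, Liapunov inequalities are known as drift conditions. Under the usual irreducibility and aperiodicity assumptions, geometric ergodicity is equivalent to a single such condition; see Meyn and Tweedie [13].

For subgeometric rates, Tuominen and Tweedie [14] characterized moments of return times by an infinite sequence of drift conditions. The functions $M_t$ in (2.6) are the dynamic programming version of their sequence. Jarner and Roberts [11] gave a single sufficient condition for polynomial rates, and Douc, Fort, Moulines and Soulier [5] extended it to other subgeometric rates. Connor and Fort [4] obtained drift conditions for a chain observed after state-dependent numbers of steps.

Bernou [2, remark 3] asked, in continuous time, whether a time-dependent condition implies the single drift condition, possibly with a weaker rate. Our results concern a discrete-time question of this type for systems of every finite size. Brešar and Mijatović [3] obtain lower bounds on the distance to equilibrium of a given process. The limitations proved here are of a different kind, since they apply to a method of proof.

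**Remark 7.1.** Theorems 5.3 and 6.1 remain true if definition 1.1 is restricted to models with a single action, that is, to Markov chains with rewards.

The constructions clearly still apply. In the proof of lemma 2.2, only the first model has two actions. Replace it by the chain which moves from $t$ to $t+1$ with reward $1/a_t'$, where $a_t':=(t+1)^2a_t$. This chain has $z_a<\infty$, and by monotonicity its solution satisfies (2.8) with $a'$ in place of $a$. We obtain a kernel for $(a',b)$. For the weights of the two theorems, $a'_t=O(a_t^{1+\varepsilon})$ for every $\varepsilon>0$, so $\gamma_N$ is unchanged.

Formula (2.7) is a projection onto finitely many basis functions in the sense of max-plus algebra. Such projections were used for numerical optimal control by Fleming and McEneaney [6] and by Akian, Gaubert and Lakhoua [1]. The order $1/N$ in theorem 5.3 is analogous to the first-order barrier for monotone difference schemes [7]. No result of these papers is used above.

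Two questions remain open. We do not know whether the maximum of (3.1) equals $\gamma_N(x^\kappa)$ for each fixed $N\ge3$; we have proved this for $N=2$ and to first order as $N\to\infty$. Also, our upper bounds use both monotonicity and homogeneity, and we make no claim about systems which lack one of these properties.

## References

[1] Akian, M., S. Gaubert and A. Lakhoua, The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. SIAM J. Control Optim. 47 (2008), 817–848.

[2] Bernou, A., On subexponential convergence to equilibrium of Markov processes. arXiv:2004.12826.

[3] Brešar, M. and A. Mijatović, Subexponential lower bounds for $f$-ergodic Markov processes. arXiv:2403.14826.

[4] Connor, S.B. and G. Fort, State-dependent Foster–Lyapunov criteria for subgeometric convergence of Markov chains. Stochastic Process. Appl. 119 (2009), 4176–4193.

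[5] Douc, R., G. Fort, E. Moulines and P. Soulier, Practical drift conditions for subgeometric rates of convergence. Ann. Appl. Probab. 14 (2004), 1353–1377.

[6] Fleming, W.H. and W.M. McEneaney, A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. SIAM J. Control Optim. 38 (2000), 683–710.

[7] Harten, A., J.M. Hyman and P.D. Lax, On finite-difference approximations and entropy conditions for shocks. Comm. Pure Appl. Math. 29 (1976), 297–322.

[8] Hee, K.M. van, A. Hordijk and J. van der Wal, Successive approximations for convergent dynamic programming. Eindhoven, April 1977.

[9] Hee, K.M. van and J. Wessels, Markov decision processes and strongly excessive functions. Stochastic Process. Appl. 8 (1978), 59–76.

[10] Hordijk, A., Dynamic programming and Markov potential theory. Mathematical Centre Tracts 51, Amsterdam, 1974.

[11] Jarner, S.F. and G.O. Roberts, Polynomial convergence rates of Markov chains. Ann. Appl. Probab. 12 (2002), 224–247.

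[12] Kittaneh, F. and Y. Manasrah, Improved Young and Heinz inequalities for matrices. J. Math. Anal. Appl. 361 (2010), 262–269.

[13] Meyn, S.P. and R.L. Tweedie, Markov chains and stochastic stability. Springer, London, 1993.

[14] Tuominen, P. and R.L. Tweedie, Subgeometric rates of convergence of $f$-ergodic Markov chains. Adv. Appl. Probab. 26 (1994), 775–798.
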